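# Distributed Optimal Steady-State Regulation without Agent Models or Regulator Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study how to drive the outputs of disturbed linear agents to the solution of a resource allocation problem. The agents are single-input single-output minimal systems, the graph is undirected and connected, and the costs are smooth and strongly convex. Tang solved this problem for known agent and disturbance models with solvable regulator equations. We remove both requirements. One hybrid output-feedback law gives exponential convergence for agents of unknown order, which may be unstable and non-minimum-phase. The unknown linear exosystems may be unstable and may resonate with the zeros of the agents. Apart from polynomial terms, the limiting inputs contain only modes that exact regulation requires. The law tolerates noise that decays at any prescribed exponential rate, and it extends to real-time gradients. It solves a nonconvex fitting problem in each period, and no overshoot bound is claimed.

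**Keywords**: optimal steady-state regulation, resource allocation, unknown exosystem, resonance, embedded control

## 1 Introduction

In economic dispatch and related tasks, the operating point of a network solves an optimization problem whose data are scattered among the agents. The agents have to find this point together and hold their outputs there in spite of disturbances.

Tang [1] treated this task for heterogeneous linear agents with the embedded design of [2]. Theorem 1 of [1] gives exponential convergence by state feedback, provided that each agent knows its plant and exosystem matrices and that its regulator equations are solvable. The version in [1] with real-time gradients is restricted to minimum-phase agents. Disturbed agents on weight-balanced digraphs are studied in [3], and fully distributed state feedback for linear agents in [4].

The need for models has since been reduced, mainly in output regulation. Data-driven designs for unknown plants with known disturbance modes are given in [5] for one plant and in [6, 7] for networks. Unknown exosystems are treated in [8, 9], and an unknown plant together with an unknown exosystem in [10].

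Such designs rely on nonresonance. A plant in cascade with an internal model cannot be stabilized if a nondecaying mode of that model is a zero of the plant, and nonresonance is necessary for robust regulation by linear time-invariant controllers [11, 12]. It is a stronger condition than the solvability of the regulator equations assumed in [1].

Allowing resonance in an unknown plant creates a new difficulty. If a disturbance mode lies at an unstable zero, the input must contain that mode. If none does, the mode must be removed from the input, although it is invisible at the output. The controller has to tell these two cases apart from inexact data, in closed loop. We show that this can be done, and we know of no earlier regulator that does it, even for one agent. Our contributions are the following.

- Under the graph and cost assumptions of [1], we obtain exponential convergence by output feedback with no plant model, exosystem model, order bound or regulator equations (Theorem 1). If the regulator equations are solvable, states and inputs grow no faster than the disturbance.
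- The result holds under exponentially decaying noise. For a constant set-point, the tracker attains every convergence rate below the decay rate of the noise. No universal controller attains that rate itself while keeping its input bounded for undisturbed plants with set-point zero (Proposition 1).
- Exponential convergence persists when only samples of the real-time gradients are available and the curvature bounds are unknown. No minimum-phase assumption is needed (Theorem 2).

The price is a time-varying controller that solves a nonconvex problem in each period. We prove exponential convergence of every trajectory, whereas the model-based proof in [1] also gives Lyapunov stability.

Several ingredients are borrowed. Universal controllers go back to Mårtensson [13]. Periodic probing followed by control is used by Miller [14], and intermittently updated feedforward is the external-model idea of [15]. Trading fit against complexity follows Rissanen [16]. Lemma 3(a) is a qualitative inequality of Turán–Nazarov type [17], and the allocation step in Section 5 is the center-free method of [18, 19]. The new part is the treatment of resonant and nonresonant zeros in Lemmas 4 and 5.

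Section 2 states the problem, and Section 3 reduces it to set-point tracking. Section 4 contains the main theorem and Section 5 its real-time version. Section 6 gives an example, and Section 7 concludes.

*Notations:* A polynomial $P(s)$ placed before a function acts as $P(d/dt)$. If $P$ and $R$ are coprime, then $P$ is a bijection of $\ker R$ by Bézout's identity. We write $[\phi]_n=\mathrm{col}(\phi,\dots,\phi^{(n-1)})$, $t_k=3k$ and $\|\psi\|_k=\sup_{[t_k,t_k+1]}|\psi|$. The exponent of a sequence is
$$\Lambda(a_k)=\limsup_{k\to\infty}t_k^{-1}\ln\|a_k\|.$$
The exponent of a sum is at most the largest exponent of its terms. If nonnegative sequences satisfy $a_{k+1}\le e^{3\theta}a_k+b_k$ for large $k$, then $\Lambda(a_k)\le\max\{\theta,\Lambda(b_k)\}$. The letter $c$ denotes positive constants that do not depend on $k$ or $t$ but may depend on the trajectory.

## 2 Problem Formulation

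Agent $i\in\{1,\dots,N\}$ obeys
$$\dot x_i=A_ix_i+B_iu_i+E_iw_i+\nu_i^x,\qquad y_i=C_ix_i,\qquad \dot w_i=S_iw_i, \tag{1}$$
with $u_i,y_i\in\mathbb R$, and measures $y_i^m=y_i+\nu_i^y$. As in [1], the triple $(C_i,A_i,B_i)$ is minimal and of positive order. The matrices $E_i$ and $S_i$ are arbitrary. None of the matrices or their dimensions is known to any agent.

The outputs should converge to the solution $y^*$ of
$$\text{minimize }\sum_{i=1}^Nf_i(y_i)\quad\text{subject to }\sum_{i=1}^Ny_i=\sum_{i=1}^Nd_i, \tag{2}$$
where $f_i$ and $d_i$ belong to agent $i$. Communication takes place over an undirected graph with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L=[l_{ij}]$.

**Assumption 1.** The graph is connected.

**Assumption 2.** Each $f_i$ is $C^2$, and $0<\underline h_i\le\nabla^2f_i\le\bar h_i<\infty$ on $\mathbb R$.

**Assumption 3.** The noises $\nu_i^x,\nu_i^y$ are measurable and bounded by $ce^{-\sigma_1t}$, where $\sigma_1>0$ is known and $c$ is not.

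Under Assumption 2, $y^*$ is the unique feasible point at which all the $\nabla f_i$ agree. The setting of [1] is noise-free, so Assumption 3 holds there for every $\sigma_1$.

**Remark 1.** The further hypothesis of [1], which we do not make, is that each agent has a solution of the regulator equations
$$X_1S=AX_1+BU_1+E,\quad CX_1=0,\qquad AX_2+BU_2=0,\quad CX_2=1. \tag{3}$$

## 3 Embedded Control and Problem Conversion

We keep the optimal signal generator used in [1]:
$$\begin{aligned}\dot z_i&=-\nabla f_i(z_i)+\mu_i,\\ \dot\mu_i&=-\textstyle\sum_ja_{ij}(\mu_i-\mu_j)-\sum_ja_{ij}(\eta_i-\eta_j)+d_i-z_i,\\ \dot\eta_i&=\textstyle\sum_ja_{ij}(\mu_i-\mu_j).\end{aligned}\tag{4}$$

**Lemma 1** ([1, Lemma 1]). Under Assumptions 1–2 there is $\sigma_0>0$ such that every solution of (4) satisfies $z_i(t)-y_i^*=O(e^{-\sigma_0t})$.

What remains is a tracking problem for each agent, so we drop the index $i$. Since (3) may fail, we first identify the motion to which the agent should converge.

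Let $\beta/\alpha$ be the transfer function, where $\alpha=\det(sI-A)$ has degree $n$. By minimality, $\beta\neq0$ and $\alpha,\beta$ are coprime. For the analysis we use controller canonical coordinates. The trajectories without disturbance and noise are then exactly
$$x=[\phi]_n,\qquad u=\alpha\phi,\qquad y=\beta\phi.$$
Put $\omega=C\,\mathrm{adj}(\tfrac{d}{dt}I-A)Ew$. Every smooth noise-free trajectory satisfies
$$\alpha y=\beta u+\omega. \tag{5}$$

Let $\gamma$ be the monic polynomial of least degree with $\gamma\omega=0$ and $\gamma(0)=0$. For each nonzero root $\lambda$ of $\gamma$, minimality gives
$$\frac{\gamma}{s-\lambda}\,\omega=b_\lambda e^{\lambda t},\qquad b_\lambda\ne0. \tag{6}$$
A zero of $\beta$ is *resonant* if it is a root of $\gamma$. Write $\beta=\beta_1\beta_2$, where $\beta_1$ is monic and collects the resonant zeros with their multiplicities. Then $\beta_2$ is coprime to $\gamma\beta_1$. For a root $\lambda$ of $\gamma\beta$, let $n_\lambda$ be its multiplicity.

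A *steady state of level $r$* is a smooth noise-free trajectory $(x^s,u^s)$ with $Cx^s\equiv r$. By (5),
$$\beta u^s=\alpha(0)r-\omega. \tag{7}$$
We call the steady state *reduced* if $\gamma\beta_1u^s=0$.

**Lemma 2.** Let $r\in\mathbb R$.

(a) A reduced steady state of level $r$ exists. Adding $([\phi]_n,\alpha\phi)$ with real $\phi\in\ker\beta_1$ gives another one.

(b) If $\lambda\ne0$ is a root of $\gamma$, every steady-state input of level $r$ contains the term $t^{n_\lambda-1}e^{\lambda t}$. This also holds for $\lambda=0$, unless the polynomial part of $\alpha(0)r-\omega$ vanishes.

(c) If (3) is solvable, every reduced steady state satisfies $\|x^s\|+|u^s|\le c(1+\|w\|)$ for $t\ge0$.

**Proof.** (a) Take a noise-free trajectory $\bar x$ with zero input, and solve $\beta\phi=r-C\bar x$. Then $(\bar x+[\phi]_n,\alpha\phi)$ is a steady state. By (7), its input is annihilated by $\gamma\beta$, so it splits as $u'+u''$ with $\gamma\beta_1u'=0$ and $\beta_2u''=0$. Write $u''=\alpha\phi_2$ with $\phi_2\in\ker\beta_2$. Subtracting $([\phi_2]_n,u'')$ leaves the output unchanged and gives a reduced steady state. The second statement is immediate.

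(b) Let $m$ be the multiplicity of $\lambda$ in $\gamma$. In the stated cases, the polynomial multiplying $e^{\lambda t}$ on the right of (7) has degree $m-1$. The operator $\beta$ lowers the degree of such a polynomial by $n_\lambda-m$, which proves the claim.

(c) The last two equations in (3) imply $\beta(0)\ne0$. Apply (b) to the steady-state input $U_1w+U_2r$. For each root $\lambda$ of $\gamma$, either $w$ contains $t^{n_\lambda-1}e^{\lambda t}$, or $\lambda=0$ and $n_\lambda=1$. In the first case, projecting onto the generalized eigenspace of $S$ gives $t^{n_\lambda-1}e^{t\,\mathrm{Re}\lambda}\le c\|w(t)\|$ for large $t$. Hence $u^s$ and each of its derivatives are $O(1+\|w\|)$.

Next, $x^s-X_1w-X_2r=[\phi]_n$ with $\beta\phi=0$ and $\alpha\phi=u^s-U_1w-U_2r$. By Bézout's identity, $\phi$ is a fixed linear combination of derivatives of $\alpha\phi$. The bound for $x^s$ follows. ∎

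## 4 Solvability of Optimal Steady-State Regulation

Fix $\sigma\in(0,\sigma_1)$ and put
$$\delta_k=e^{-\sigma t_k},\qquad\tau_k=e^{-\sigma_1t_k},\qquad\varepsilon_k=\tau_k/\delta_k.$$
The tracker enters the cycle $[t_k,t_{k+1})$ with a feedforward function $v_k:\mathbb R\to\mathbb R$, starting from $v_0=0$. It receives the next set-point $r_{k+1}$ by time $t_k+2$.

**Step 1 (probe).** Apply $u=v_k$ on $[t_k,t_k+1)$ and $u=v_k+\delta_k$ on $[t_k+1,t_k+2)$. Record $y^m$ on the grid
$$\mathcal T_k=\{t_k+j/(k+1):0\le j\le2k+2\}.$$

**Step 2 (fit).** A *candidate* consists of real polynomials $\hat\alpha,\hat\beta_1,\hat\beta_2,\hat\gamma$ and real functions $\hat v,\hat\phi$. With $\hat\beta=\hat\beta_1\hat\beta_2$ and $\hat n=\deg\hat\alpha\ge1$, it must satisfy:

- (C1) $\hat\alpha,\hat\beta_1,\hat\gamma$ are monic, $\deg\hat\beta<\hat n$, $\hat\gamma(0)=0$, and every root of $\hat\beta_1$ is a root of $\hat\gamma$.
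- (C2) $\hat\gamma\hat\beta_1\hat v=0$ on $\mathbb R$, and $\hat\alpha\hat\phi=u-\hat v$ on $[t_k,t_k+2]$.
- (C3) The derivatives of $\hat\beta_2\hat\phi$ of orders $0,\dots,\deg\hat\beta_1-1$ vanish at $t_k$.

By (C2), for each root $\lambda$ of $\hat\gamma$ there is a number $\hat b_\lambda$ with
$$\frac{\hat\gamma}{s-\lambda}\,\hat\beta\hat v=\hat b_\lambda e^{\lambda t}. \tag{8}$$
The *cost* of a candidate is the largest of the following numbers, where $1/0=\infty$:

- the degrees and the moduli of the coefficients of its four polynomials;
- $1/|\hat\beta(\lambda)|$ for the roots $\lambda$ of $\hat\alpha$, and $1/|\hat\beta_2(\lambda)|$ for the roots $\lambda$ of $\hat\gamma$;
- $1/|\hat b_\lambda|$ for the nonzero roots $\lambda$ of $\hat\beta_1$;
- $\tau_k^{-1}\max_{\mathcal T_k}|y^m-r_{k+1}-\hat\beta\hat\phi|$.

Select any candidate whose cost is at most twice the infimum. We treat this computation as instantaneous.

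**Step 3 (steer).** Set $v_{k+1}=\hat v$. Let $(\hat A,\hat B)$ be the controller canonical pair of $\hat\alpha$, and let $\hat G=\int_0^1e^{-\hat At}\hat B\hat B^{\mathrm T}e^{-\hat A^{\mathrm T}t}dt$. On $[t_k+2,t_{k+1})$ apply
$$u(t)=v_{k+1}(t)-\hat B^{\mathrm T}e^{\hat A^{\mathrm T}(t_k+2-t)}\hat G^{-1}[\hat\phi]_{\hat n}(t_k+2). \tag{9}$$
This input brings the model state $[\hat\phi]_{\hat n}$ to zero at $t_{k+1}$.

The factor $\hat\beta_1$ holds the zeros that the candidate declares resonant, and (C3) prevents needless motion along their zero dynamics. The term $1/|\hat b_\lambda|$ makes such a declaration expensive unless the modeled disturbance has a component there.

For a positive integer $\ell$, let $\mathcal P_\ell$ be the set of complex polynomials whose degree and coefficients are bounded by $\ell$. Let $\mathcal E_\ell$ be the set of functions $\mathbb R\to\mathbb C$ annihilated by a monic member of $\mathcal P_\ell$.

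**Lemma 3.** There is $c=c(\ell)$ such that the following hold for all $\psi\in\mathcal E_\ell$ and $P,R\in\mathcal P_\ell$.

(a) $|(P\psi)(t)|\le c\|\psi\|_k$ for $|t-t_k|\le4$.

(b) If $k\ge c$, then $\|\psi\|_k\le2\max\{|\psi(t)|:t\in\mathcal T_k,\ t\le t_k+1\}$.

(c) If $P$ is monic and $|R|\ge1/\ell$ at every root of $P$, then $\|\psi\|_k\le c(\|P\psi\|_k+\|R\psi\|_k)$.

**Proof.** Translate $t_k$ to zero, and multiply the annihilator of $\psi$ by a power of $s$ so that its degree is $\ell$. By homogeneity, take $[\psi]_\ell(0)$ to be a unit vector. The annihilator and this vector range over a compact set. On that set, $\sup_{[0,1]}|\psi|$ is continuous, and it is positive by analyticity. Each derivative of $\psi$ is uniformly bounded on $[-4,4]$. This proves (a), and (b) follows from the bound on $\dot\psi$.

The pairs $(P,R)$ in (c) also form a compact set. Each pair is coprime, so $\|P\psi\|_k+\|R\psi\|_k$ is positive. It is continuous and therefore has a positive minimum, which gives (c). ∎

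Now fix a closed-loop trajectory that satisfies Assumption 3, with any set-points $r_0,r_1,\dots$. Let $r_k+e_k(t)$ be the output of the noise-free plant that passes through $x(t_k)$ at time $t_k$ and has input $v_k$ on all of $\mathbb R$. For each root $\lambda$ of $\gamma\beta$, put $Q_\lambda=\gamma\beta/(s-\lambda)^{n_\lambda}$. From (5),
$$\alpha e_k=\beta v_k+\omega-\alpha(0)r_k,\qquad (s-\lambda)^{n_\lambda}Q_\lambda v_k=\gamma\beta v_k=\gamma\alpha e_k. \tag{10}$$
Define
$$D_k=\|e_k\|_k+|r_{k+1}-r_k|+\delta_k,\qquad Z_{\lambda,k}=\|Q_\lambda v_k\|_k.$$
Thus $Z_{\lambda,k}$ measures how much of the mode $\lambda$ the feedforward contains. The next lemma describes one cycle. Its set $K_k$ consists of the zeros whose modes are removed in that cycle.

**Lemma 4.** For all large $k$ there is a set $K_k$ of zeros of $\beta$, not containing $0$, with the following properties. Here $M_k=D_k+\sum_{\zeta\in K_k}Z_{\zeta,k}$.

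(a) $|u-v_k|\le cM_k$ on $[t_k,t_k+4)$, and $\|e_{k+1}\|_{k+1}\le c\varepsilon_kM_k$.

(b) If $\lambda\in K_k$, then $Z_{\lambda,k+1}\le cD_{k+1}$. For every other root $\lambda$ of $\gamma\beta$,
$$\|Q_\lambda(v_{k+1}-v_k)\|_k\le c(D_k+D_{k+1}).$$

(c) Call a zero $\zeta$ *misjudged* in cycle $k$ if it is resonant and in $K_k$, or nonresonant and outside $K_k$. In that case
$$e^{(\mathrm{Re}\,\zeta-o(1))t_k}\le c\varepsilon_k(Z_{\zeta,k}+\delta_k).$$

**Proof.** *First, the selected costs are bounded.* Let $x^\circ$ be the noise-free response from $x(t_k)$ to the input of Step 1. Take a reduced steady state of level $r_{k+1}$ and write $x^\circ-x^s=[\phi]_n$. Since $\beta_2$ is a bijection of $\ker\beta_1$, Lemma 2(a) lets us choose this steady state so that $\beta_2\phi$ satisfies (C3).

Then $(\alpha,\beta_1,\beta_2,\gamma,u^s,\phi)$ is a candidate, and its residual is at most $c\tau_k$. By (6) and (7), its numbers (8) equal $-b_\lambda$ for $\lambda\ne0$. So its cost is bounded independently of $k$, and every selected cost is at most some constant $\ell$.

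From now on, hats denote the candidate selected in cycle $k$. All polynomials below have bounded degrees and coefficients. Every function to which we apply Lemma 3 is annihilated by a product of boundedly many monic polynomials of this kind. Hence the constants in Lemma 3 do not depend on $k$.

*Second, the probe identifies the plant.* Extend $\hat\phi$ to $[t_k,t_k+4]$ by $\hat\alpha\hat\phi=u-v_{k+1}$. Let $\phi^\circ$ solve
$$\hat\alpha\phi^\circ=v_k-v_{k+1}\quad\text{on }\mathbb R \tag{11}$$
with the same initial data at $t_k$, and put $\psi=e_k+r_k-r_{k+1}-\hat\beta\phi^\circ$. Let $\Delta$ be the impulse response of $\beta/\alpha-\hat\beta/\hat\alpha$. By superposition, on $[t_k,t_k+4]$,
$$y-r_{k+1}-\hat\beta\hat\phi=\psi+\int_{t_k}^t\Delta(t-t')(u-v_k)(t')\,dt'+O(\tau_k). \tag{12}$$
The left side is $O(\tau_k)$ on $\mathcal T_k$. The integral vanishes for $t\le t_k+1$, so Lemma 3(b) and (a) give
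$$|\psi|\le c\tau_k\quad\text{on }[t_k,t_k+4]. \tag{13}$$

On the next unit interval, the integral equals $\delta_k\int_0^{t-t_k-1}\Delta$. The step response $\int_0^t\Delta$ is annihilated by $s\alpha\hat\alpha$. Applying Lemma 3(b) and (a) to a translate of it shows that $\Delta$ and its first $n+\hat n$ derivatives are $O(\varepsilon_k)$ on $[0,4]$.

The coefficients of the numerator $\hat\alpha\beta-\alpha\hat\beta$ are linear combinations of these derivatives at zero, with bounded weights. Therefore
$$\hat\alpha\beta-\alpha\hat\beta=O(\varepsilon_k)\quad\text{coefficientwise}. \tag{14}$$
Every limit point of $(\hat\alpha,\hat\beta)$ is a coprime pair with monic denominator and ratio $\beta/\alpha$. Hence $(\hat\alpha,\hat\beta)\to(\alpha,\beta)$.

*Third, we define $K_k$.* There is a fixed $\rho>0$ such that $|\hat\beta_2|\ge1/(2\ell)$ within distance $\rho$ of the roots of $\hat\gamma$. Let $K_k$ contain the zeros of $\beta$ that are farther than $\rho$ from all those roots. Then $0\notin K_k$, and for large $k$:

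- (P1) If $\zeta\in K_k$, then $|\hat\gamma(\zeta)|\ge1/c$ and $|\hat\beta_1(\zeta)|\ge1/c$.
- (P2) If $\lambda\notin K_k$ is a root of $\gamma\beta$, then $|\hat\beta_2(\lambda)|\ge1/c$.
- (P3) If $\zeta\notin K_k$ is a zero of $\beta$, then $\hat\beta_1$ has a root within $o(1)$ of $\zeta$.

Property (P1) follows from (C1). Property (P2) follows from the choice of $\rho$ if $\beta(\lambda)=0$, and from $\hat\beta\to\beta$ otherwise. For (P3), note that $\hat\beta(\zeta)\to0$, so (P2) forces the monic polynomial $\hat\beta_1$ to be $o(1)$ at $\zeta$.

*Proof of (a).* By (13), $\|\hat\beta\phi^\circ\|_k\le cD_k$. By (C3), the function $\xi=\hat\beta_2\phi^\circ$ solves $\hat\beta_1\xi=\hat\beta\phi^\circ$ with zero initial data. Hence
$$\|\hat\beta_2\phi^\circ\|_k\le cD_k. \tag{15}$$

Let $\Gamma$ be the monic greatest common divisor of $\gamma\beta$ and the $Q_\zeta$ with $\zeta\in K_k$. Its roots are the roots of $\gamma\beta$ outside $K_k$. There are finitely many possible $\Gamma$, so Bézout's identity and (10) give $\|\Gamma v_k\|_k\le cM_k$.

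Put $P=\hat\alpha\hat\gamma\hat\beta_1\Gamma$. By (11) and (C2), $P\phi^\circ=\hat\gamma\hat\beta_1\Gamma v_k$. By the cost bound and (P2), $|\hat\beta_2|\ge1/c$ at every root of $P$. Lemma 3(c) and (15) now give $\|\phi^\circ\|_k\le cM_k$.

It follows that $v_{k+1}-v_k=O(M_k)$ on $[t_k,t_k+4]$ and that $[\hat\phi]_{\hat n}(t_k+2)=O(M_k)$. The inverse Gramians in (9) are bounded by compactness. This proves the bound on $u-v_k$.

On $[t_{k+1},t_{k+1}+1]$ we have $\hat\phi=0$ and $y-r_{k+1}=e_{k+1}+O(\tau_k)$. Thus (12) and (13) yield
$$\|e_{k+1}\|_{k+1}\le c(\tau_k+\varepsilon_kM_k)\le c\varepsilon_kM_k.$$

*Proof of (b).* Use Lemma 3(c) with $P=(s-\lambda)^{n_\lambda}$, and bound the $P$-term by (10). If $\lambda\in K_k$, apply it to $Q_\lambda v_{k+1}$ with $R=\hat\gamma\hat\beta_1$. This is allowed by (P1), and the $R$-term vanishes. Otherwise apply it to $Q_\lambda(v_{k+1}-v_k)$ with $R=\hat\beta_2$. This is allowed by (P2), and the $R$-term is $O(D_k)$ by (11) and (15).

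*Proof of (c).* A misjudged zero $\zeta$ is nonzero, so $Q_\zeta$ annihilates constants. Apply $\alpha\hat\alpha Q_\zeta$ to the definition of $\psi$, and use (10) and (11). This gives
$$\Xi:=Q_\zeta(\hat\alpha\omega+\alpha\hat\beta v_{k+1})=\alpha\hat\alpha Q_\zeta\psi-(\hat\alpha\beta-\alpha\hat\beta)Q_\zeta v_k.$$
By (13) and (14),
$$\|\Xi\|_k\le c\varepsilon_k(Z_{\zeta,k}+\delta_k).$$

Suppose that $\zeta$ is resonant and in $K_k$. Let $m$ be its multiplicity in $\gamma$, and put $\beta_\zeta=\beta/(s-\zeta)^{n_\zeta-m}$. Since $\hat\gamma\hat\beta v_{k+1}=0$, formula (6) gives
$$\hat\gamma\,(s-\zeta)^{m-1}\,\Xi=\hat\gamma(\zeta)\hat\alpha(\zeta)\beta_\zeta(\zeta)b_\zeta\,e^{\zeta t}.$$
The coefficient is bounded away from zero, by (P1) and because $\hat\alpha(\zeta)\to\alpha(\zeta)\ne0$.

Suppose instead that $\zeta$ is nonresonant and outside $K_k$. Then $\gamma$ divides $Q_\zeta$, so $Q_\zeta\omega=0$. Take the root $\lambda=\zeta+o(1)$ of $\hat\beta_1$ from (P3). By (8),
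$$\frac{\hat\gamma}{s-\lambda}\,\Xi=Q_\zeta(\lambda)\alpha(\lambda)\hat b_\lambda\,e^{\lambda t}.$$
For large $k$ we have $\lambda\ne0$, so $|\hat b_\lambda|\ge1/\ell$. Since $Q_\zeta(\zeta)\alpha(\zeta)\ne0$, this coefficient is also bounded away from zero.

In both cases, evaluation at $t_k$ and Lemma 3(a) prove (c). ∎

We next show that fast-growing modes are misjudged only finitely often, and that the remaining misjudgments are harmless.

**Lemma 5.** Put $W_k=\|x(t_k)\|+\|v_k\|_k$.

(a) For large $k$, $W_{k+1}\le c(W_k+|r_k|+|r_{k+1}|+\|w(t_k)\|+1)$.

(b) If $\Lambda(r_k)<\infty$, then
$$\Lambda(y(t_k)-r_k)\le\max\{-\sigma,\Lambda(r_{k+1}-r_k)\}-(\sigma_1-\sigma).$$

(c) Suppose that $\Lambda(r_k-r^*)\le\theta_0$ with $-\sigma\le\theta_0<0$. Then there is a reduced steady state of level $r^*$ such that $\|x-x^s\|+|u-u^s|=O(e^{\theta't})$ for every $\theta'>\theta_0$.

**Proof.** (a) By their definitions, $D_k$, $Z_{\lambda,k}$ and $M_k$ are bounded by the right side of (a). The claim follows from Lemma 4(a), Lemma 3(a) and variation of constants.

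(b) By (a), $W_k$ and $D_k$ grow at most exponentially. So $\theta:=\Lambda(D_k)$ lies in $[-\sigma,\infty)$.

Fix a root $\lambda$ of $\gamma\beta$. Let $F$ be the companion matrix of $(s-\lambda)^{n_\lambda}$, and put $Y_k=[Q_\lambda v_k]_{n_\lambda}(t_k)$. By (10),
$$[Q_\lambda v_k]_{n_\lambda}(t)=e^{F(t-t_k)}Y_k+O(D_k)\quad\text{on }[t_k,t_{k+1}]. \tag{16}$$
Together with Lemma 4(b), this gives
$$Y_{k+1}=\begin{cases}O(D_{k+1}),&\lambda\in K_k,\\ e^{3F}Y_k+O(D_k+D_{k+1}),&\lambda\notin K_k.\end{cases} \tag{17}$$
For every $\theta'>\mathrm{Re}\,\lambda$ there is a norm in which $\|e^{3F}\|\le e^{3\theta'}$. Hence
$$\Lambda(Z_{\lambda,k})\le\max\{\mathrm{Re}\,\lambda,\theta\}. \tag{18}$$

If a zero $\zeta$ is misjudged infinitely often, then Lemma 4(c) and (18) give
$$\mathrm{Re}\,\zeta\le\max\{\mathrm{Re}\,\zeta,\theta\}-(\sigma_1-\sigma),$$
which forces $\mathrm{Re}\,\zeta<\theta$. Every zero therefore falls into one of three classes.

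- If $\mathrm{Re}\,\zeta\le\theta$, then $\Lambda(Z_{\zeta,k})\le\theta$ by (18).
- If $\mathrm{Re}\,\zeta>\theta$ and $\zeta$ is nonresonant, then $\zeta\in K_k$ for all large $k$. So $\Lambda(Z_{\zeta,k})\le\theta$ by Lemma 4(b).
- If $\mathrm{Re}\,\zeta>\theta$ and $\zeta$ is resonant, then $\zeta\notin K_k$ for all large $k$. So it does not contribute to $M_k$.

Thus $\Lambda(M_k)\le\theta$, and Lemma 4(a) gives
$$\Lambda(\|e_k\|_k)\le\theta-(\sigma_1-\sigma)<\theta.$$
The definition of $D_k$ now implies $\theta=\max\{-\sigma,\Lambda(r_{k+1}-r_k)\}$. Since $y(t_k)-r_k=e_k(t_k)$, part (b) follows.

(c) Here $\theta\le\theta_0$. A root $\lambda$ of $\gamma$ with $\mathrm{Re}\,\lambda>\theta_0$ is outside $K_k$ for all large $k$. By (17), $Y_{k+1}=e^{3F}Y_k+p_k$ with $\Lambda(p_k)\le\theta_0$. Therefore $e^{-3Fk}Y_k$ has a limit $Y_\infty$, and
$$Y_k-e^{3Fk}Y_\infty=-\sum_{j\ge k}e^{3F(k-1-j)}p_j$$
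has exponent at most $\theta_0$. By (16), there is $\chi_\lambda\in\ker(s-\lambda)^{n_\lambda}$ with $\Lambda(\|Q_\lambda v_k-\chi_\lambda\|_k)\le\theta_0$.

For all other roots of $\gamma\beta$, the same bound holds with $\chi_\lambda=0$, by (18) and the classification above. The $Q_\lambda$ have no common root. Applying Bézout's identity and taking real parts, we obtain a real function $\bar u$ with
$$\gamma\beta_1\bar u=0,\qquad\Lambda(\|v_k-\bar u\|_k)\le\theta_0.$$

Take any reduced steady state $(x^*,u^*)$ of level $r^*$. Let $\tilde u$ be the sum of the terms of $\bar u-u^*$ whose modes have real part greater than $\theta_0$. Then $\Lambda(\|v_k-u^*-\tilde u\|_k)\le\theta_0$. By (7) and (10),
$$\beta(v_k-u^*)=\alpha e_k+\alpha(0)(r_k-r^*),$$
so $\Lambda(\|\beta\tilde u\|_k)\le\theta_0$.

If $\beta\tilde u$ were nonzero, some polynomial would map it to $e^{\lambda t}$ with $\mathrm{Re}\,\lambda>\theta_0$, which contradicts Lemma 3(a). Hence both $\beta$ and $\gamma\beta_1$ annihilate $\tilde u$, and so does $\beta_1$. Write $\tilde u=\alpha\phi$ with $\phi\in\ker\beta_1$. Then $(x^s,u^s)=(x^*+[\phi]_n,u^*+\tilde u)$ is a reduced steady state.

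On the $k$th cycle, Lemma 4(a) gives $u-v_k=O(M_k)$, and hence $y-r_k=O(M_k)$. So $u-u^s$ and $y-r^*$ are $O(e^{\theta't})$ for every $\theta'>\theta_0$, as is the noise. Observability of $(C,A)$ over intervals of length one gives the same bound for $x-x^s$. ∎

We can now state the main result.

**Theorem 1.** Suppose that Assumptions 1–3 hold and $0<\sigma<\sigma_1$. Let every agent run (4) and Steps 1–3, with $r_{i,0}=0$ and $r_{i,k+1}=z_i(t_k)$. Take any minimal triples $(C_i,A_i,B_i)$, any $E_i,S_i$, and any initial states of (1) and (4). Then each agent has a reduced steady state $(x_i^s,u_i^s)$ of level $y_i^*$ such that
$$|y_i-y_i^*|+\|x_i-x_i^s\|+|u_i-u_i^s|=O(e^{-\sigma't}) \tag{19}$$
for every $\sigma'<\min\{\sigma,\sigma_0\}$. If (3) is solvable for agent $i$, then also $\|x_i\|+|u_i|\le c(1+\|w_i\|)$.

**Proof.** The first part of the proof of Lemma 4 provides a candidate of finite cost in every cycle, so the closed loop is defined for all $t\ge0$. By Lemma 1, $\Lambda(r_{i,k}-y_i^*)\le-\sigma_0$. Lemma 5(c) with $\theta_0=-\min\{\sigma,\sigma_0\}$ gives (19). The last statement follows from Lemma 2(c). ∎

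**Remark 2.** Without noise, $\sigma$ is arbitrary. Choosing $\sigma\ge\sigma_0$ then attains every rate below that of the generator. The proof uses (4) only through Lemma 1, so any exponentially convergent generator can take its place.

With a constant set-point, Lemma 5(c) provides any rate below $\sigma_1$, by taking $\sigma$ close to $\sigma_1$. The next result shows that a controller with our guarantee on the input cannot attain the rate $\sigma_1$ itself. Its case $a=0$ shows that the guarantee cannot extend to arbitrary bounded noise.

**Proposition 1.** Let $a\ge0$. Suppose that a deterministic causal output-feedback controller gives $y=O(e^{-at})$ for the noise-free plant $\dot y=-y+u-e^t$, $y(0)=0$. Then it produces an unbounded input for the undisturbed minimal plant
$$\dot\xi_1=-\xi_1+u,\qquad\dot\xi_2=2\xi_2+\xi_1,\qquad y=\xi_1+\xi_2,$$
for some initial state and some measurement noise of size $O(e^{-at})$.

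**Proof.** Let $(y^\circ,u)$ be the closed-loop signals for the first plant. Put
$$\xi_1=y^\circ+\tfrac12e^t,\qquad\xi_2(t)=-\int_t^\infty e^{2(t-t')}\xi_1(t')\,dt'.$$
These functions solve the equations of the second plant with the same input. The corresponding output is $y^\circ-\nu$, where
$$\nu(t)=\int_t^\infty e^{2(t-t')}y^\circ(t')\,dt'=O(e^{-at}).$$
With measurement noise $\nu$, the controller sees $y^\circ$ and again produces $u$. This input is unbounded, because $\xi_1$ is unbounded and $\dot\xi_1=-\xi_1+u$. ∎

## 5 Extension with Real-time Gradients

Suppose now that agent $i$ knows neither $f_i$ nor its curvature bounds. At the common sampling times $t_k$ it measures
$$g_{i,k}=\nabla f_i(y_i(t_k))+O(\tau_k).$$
We replace (4) by the center-free iteration of [18, 19], with weights computed from observed slopes. Starting from $r_{i,0}=d_i$ and $\kappa_{i,0}=1$, let
$$\begin{aligned}\kappa_{i,k}&=\max\left\{\kappa_{i,k-1},\left\lceil\frac{|g_{i,k}-g_{i,k-1}|}{|y_i^m(t_k)-y_i^m(t_{k-1})|+\delta_k}\right\rceil\right\},\\ r_{i,k+1}&=r_{i,k}-\sum_{j:\,a_{ij}>0}\frac{a_{ij}\,(g_{i,k}-g_{j,k})}{2\max\{l_{ii}\kappa_{i,k},\,l_{jj}\kappa_{j,k}\}}.\end{aligned} \tag{20}$$
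In each cycle, agent $i$ sends only the two numbers $g_{i,k}$ and $l_{ii}\kappa_{i,k}$ to its neighbors.

**Theorem 2.** Suppose that Assumptions 1–3 hold and $0<\sigma<\sigma_1$. Let every agent run (20) and Steps 1–3. Then, for all agents of the form (1) and all their initial states, the conclusions of Theorem 1 hold with some rate $\sigma'>0$ in (19).

**Proof.** For $N=1$ the set-point is constant and Lemma 5(c) applies, so let $N\ge2$. We write $r_k,g_k,y$ for the stacked vectors.

The gradients are Lipschitz and the weights in (20) are bounded. Hence
$$\|r_{k+1}\|\le c\Big(\|r_k\|+\sum_iW_{i,k}+1\Big).$$
Together with Lemma 5(a), this gives $\Lambda(r_k)<\infty$. Thus $\theta=\max\{-\sigma,\Lambda(r_{k+1}-r_k)\}$ is finite. By Lemma 5(b), the error $\tilde y_k=y(t_k)-r_k$ satisfies
$$\Lambda(\tilde y_k)\le\theta-(\sigma_1-\sigma). \tag{21}$$

The quotients in the first line of (20) are bounded, by Assumption 2 and because $\tau_{k-1}\le c\delta_k$. So each nondecreasing integer sequence $\kappa_{i,k}$ eventually equals a constant $\kappa_i$. From then on, $r_{k+1}=r_k-\tilde Lg_k$ for the Laplacian $\tilde L$ of a fixed connected weighted graph. Its $i$th diagonal entry is at most $1/(2\kappa_i)$, which implies $\tilde L\le\mathrm{diag}(1/\kappa_i)$.

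Put $\Delta y_i=y_i(t_{k+1})-y_i(t_k)$. By the mean value theorem,
$$g_{i,k+1}-g_{i,k}=h_{i,k}\Delta y_i+O(\tau_k),\qquad h_{i,k}\in[\underline h_i,\bar h_i].$$
The first line of (20) gives $h_{i,k}|\Delta y_i|\le\kappa_i|\Delta y_i|+O(\delta_k)$. Replacing $h_{i,k}$ by $\min\{h_{i,k},\kappa_i\}$ therefore causes an error of only $O(\delta_k)$. With $H_k=\mathrm{diag}(\min\{h_{i,k},\kappa_i\})$, we obtain
$$g_{k+1}=(I-H_k\tilde L)g_k+O(\delta_k+\|\tilde y_k\|+\|\tilde y_{k+1}\|). \tag{22}$$

Let $h=\min\{1,\underline h_1,\dots,\underline h_N\}$, and let $\lambda_2$ be the least positive eigenvalue of $\tilde L$. Then $H_k\ge hI$ and $\tilde L\le H_k^{-1}$. For the seminorm $|g|_*=(g^{\mathrm T}\tilde Lg)^{1/2}$, it follows that
$$|(I-H_k\tilde L)g|_*^2\le|g|_*^2-(\tilde Lg)^{\mathrm T}H_k(\tilde Lg)\le(1-h\lambda_2)|g|_*^2.$$
Set $\sigma_2=h\lambda_2/6$. By (21) and (22),
$$\Lambda(r_{k+1}-r_k)\le\Lambda(|g_k|_*)\le\max\{-\sigma_2,\,-\sigma,\,\theta-(\sigma_1-\sigma)\}.$$
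Since $\theta$ is finite, this forces $\theta\le-\min\{\sigma,\sigma_2\}<0$.

Consequently $r_k$ has a limit $r^\infty$ with $\Lambda(r_k-r^\infty)\le\theta$, and $y(t_k)\to r^\infty$. The weights in (20) are symmetric, so $\sum_ir_i^\infty=\sum_id_i$. Since $\tilde Lg_k\to0$, all the numbers $\nabla f_i(r_i^\infty)$ agree. Hence $r^\infty=y^*$, and Lemmas 5(c) and 2(c) complete the proof. ∎

## 6 An Example

The following example is worked analytically. Take three agents on a path, with $f_i(y_i)=iy_i^2/2$ and $\sum_id_i=11$, so that $y^*=\mathrm{col}(6,3,2)$. The table lists the agents and their reduced steady-state inputs, obtained from (7). Each exosystem is the smallest one that generates $\omega_i$.

| Agent | $\beta/\alpha$ | $\omega_i$ | Reduced inputs at level $y_i^*$ |
|---|---|---|---|
| 1 | $\dfrac{s-1}{s^2-4}$ | $e^{3t}$ | $24-\tfrac12e^{3t}$ |
| 2 | $\dfrac{s^2+1}{(s+1)^3}$ | $\sin t$ | $3+\tfrac t2\cos t+c_1\cos t+c_2\sin t$ |
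| 3 | $\dfrac{(s-1)(s-2)}{s^3}$ | $e^t$ | $(t+c_3)e^t$ |

Agent 1 satisfies (3). It is non-minimum-phase, so the real-time result of [1] does not cover it. Agents 2 and 3 violate (3), because their exosystems cannot generate the unavoidable terms $t\cos t$ and $te^t$.

Agent 3 shows why the zeros have to be classified. Its zero at $1$ is resonant, and the input must contain that mode. Its zero at $2$ is nonresonant, and plain inversion of the plant would in general add a term $e^{2t}$. By Theorems 1 and 2, the same tracker regulates all three agents, and each input approaches a function in the last column.

## 7 Conclusions

For minimal single-input single-output agents on a connected undirected graph with smooth strongly convex costs, exponential optimal steady-state regulation needs neither models nor regulator equations. Output measurements and real-time gradients suffice, even when unbounded disturbances resonate with unstable zeros. Multivariable agents, transient bounds and an efficient replacement for the fitting step are not treated here.
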